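# HOW MANY PARAMETERS DOES A SECRET ROTATION NEED? TOPOLOGICAL LIMITS FOR SMOOTH KEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A secret Haar rotation hides a unit vector of $\mathbb R^m$ without changing its power or the Gaussian channel noise, but its key has $m(m-1)/2$ real parameters. We ask how far this number can fall when the key has a continuous density and the orthogonal matrix is a $C^2$ function of it. An additional discrete label is allowed and is not counted. A dimension count gives the lower bound $m-1$, and we show that topology forces more. If the likelihood ratio between any two messages must be at most $\exp(\varepsilon)$, the optimum is $m+\Theta(\sqrt m)$ for every finite $\varepsilon>0$. The lower bound also holds for perfect secrecy. We then consider *stable* ciphers, for which an approximate key reveals the message only to comparable precision, as it does for the Haar cipher. For stable, perfectly secret ciphers the optimum equals an algebraic invariant tied to immersions of real projective space. It lies between $2m-6\log_2m$ and $2m-3$, and equals $2m-3$ whenever $m-1$ is a power of two.

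## 1 INTRODUCTION

Encryption that follows a learned channel encoder should preserve the geometry on which the decoder relies. Anonymous (2027) achieves this by multiplying the private channel symbols by a Haar-distributed orthogonal matrix. The ciphertext is then independent of the message, so all remaining leakage comes from the learned representation. That work measures the key by its number of real parameters. It proposes a Lie group latent layer partly because this replaces the $m(m-1)/2$ parameters of the rotation by fewer.

Encryption by random rotations goes back to Wyner (1979) and Sloane (1983). One can replace $O(m)$ by a subgroup that is transitive on the sphere, but these subgroups still have dimension of order $m^2$ (Montgomery & Samelson, 1943). In dimensions $2$, $4$ and $8$, multiplication in a division algebra needs only $m-1$ parameters. Leverrier et al. (2008) use this in quantum key distribution and discuss why it is confined to those dimensions. Other constructions randomise a vector approximately. Kac's walk does so in total variation with $O(m\log m)$ angles (Pillai & Smith, 2017) and underlies the state scramblers of Lu et al. (2023). Zilca & Mendelson (2026) study structured Hadamard rotations. We have not found in this literature a lower bound whose excess over $m-1$ grows with $m$.

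Our main finding is that smooth keys meet a topological obstruction. A key with few parameters must, for some message, move the ciphertext in too few directions. Secrecy tolerates a limited loss of directions and stability tolerates none, which leads to two different thresholds. The contributions are as follows:

1. We prove that every smooth cipher with bounded likelihood ratios needs at least $m+\frac12\sqrt m-O(\log m)$ parameters. For every ratio bound greater than one, $m+\sqrt{2m}$ parameters and a finite label suffice (Theorem 1).
2. We characterise the optimum for stable, perfectly secret smooth ciphers with a countable label (Theorem 2). It is $2m-O(\log m)$, and we evaluate it for infinitely many $m$ (Proposition 1).
3. We show that the label need not be large. With $3m$ real parameters, a label of entropy $O(m\log m)$ suffices for stability and perfect secrecy (Proposition 2).

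Our tools have several precedents. The K-theory argument follows Atiyah (1962), and Causin (2009) applies K-theory to spaces of matrices of large rank. Heinosaari et al. (2013) obtain measurement lower bounds from related topological obstructions. Aizenbud & Avni (2016) relate the singularities of a map to the regularity of the densities it produces. Our exact construction uses a geometric mixture, in the manner of Keane & O'Brien (1994).

## 2 SMOOTH ROTATION CIPHERS

In this section we define the model and state the results. All proofs are in Appendix A.1.

### 2.1 General Model

Let $m\ge2$. Messages lie on the unit sphere $\mathbb S\subset\mathbb R^m$, and $\sigma$ is the uniform probability measure on $\mathbb S$.

**Definition 1** *A smooth cipher with $k$ parameters consists of an open set $U\subseteq\mathbb R^k$, a positive continuous probability density $p$ on $U$, and a $C^2$ map $\Omega:U\to O(m)$. The key $K\sim p$ is independent of the message $x$, and the ciphertext is $\Omega(K)x$.*

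The set $U$ may be disconnected, so the key may include a finite or countable label at no cost in $k$. Keys with a continuous density on a $k$-dimensional manifold are covered by cutting it into charts. Some regularity is necessary, since a measurable function of one real number can generate a Haar matrix.

**Definition 2** *For $0\le\varepsilon<\infty$, a cipher is $\varepsilon$-secret if*

$$\Pr[\Omega(K)x\in E]\le\exp(\varepsilon)\Pr[\Omega(K)x'\in E]$$

*for all $x,x'\in\mathbb S$ and all Borel sets $E$. It is perfectly secret if $\varepsilon=0$. We write $k_\varepsilon(m)$ for the least number of parameters of an $\varepsilon$-secret smooth cipher.*

Averaging over $x'\sim\sigma$ gives

$$\Pr[\Omega(K)x\in E]\le\exp(\varepsilon)\,\sigma(E).\tag{1}$$

The ciphertext therefore adds at most $\varepsilon$ nats to the leakage bound in Proposition 2 of Anonymous (2027). Since $\Omega$ is orthogonal, decryption preserves white Gaussian noise.

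### 2.2 Number of Key Parameters

#### 2.2.1 Limitation of Smooth Keys

**Theorem 1** *For every $m\ge2$ and $0\le\varepsilon<\infty$,*

$$k_\varepsilon(m)\ \ge\ m+\tfrac12\sqrt m-\tfrac14\log_2m-2 .$$

*Also $k_\varepsilon(m)\ge m-1$, with equality exactly when $m\in\{2,4,8\}$.*

*If $\varepsilon>0$ and $e$ is a positive integer with $e(e+1)\ge2(m-1)$, there is an $\varepsilon$-secret smooth cipher with $m-1+e$ parameters and a finite label. In particular, $k_\varepsilon(m)\le m+\sqrt{2m}$ for $\varepsilon>0$.*

Below the lower threshold, no choice of labels gives any finite $\varepsilon$. Above the upper threshold, every positive $\varepsilon$ is attainable.

#### 2.2.2 Stable Keys

**Definition 3** *A smooth cipher is stable if, for every $u\in U$ and $x\in\mathbb S$, the derivative of $v\mapsto\Omega(v)x$ at $u$ has rank $m-1$.*

To interpret this, consider an eavesdropper who sees $c=\Omega(u)x$ and learns $u$ to within a small distance $\delta$. Her candidate messages are $\Omega(v)^Tc$ with $|v-u|\le\delta$. If the rank is $m-1$, they fill a cap around $x$ of radius proportional to $\delta$. If it is smaller, there is a direction $y\perp x$ along which every candidate agrees with $x$ up to $O(\delta^2)$. She then learns that coordinate to about twice as many digits as she knows of the key. The Haar cipher is stable.

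Call skew-symmetric $m\times m$ matrices $A_1,\dots,A_k$ a *spanning family* if $A_1x,\dots,A_kx$ span $x^\perp$ for every $x\ne0$. Equivalently, the alternating bilinear map

$$B(x,y)=\big(\langle A_1x,y\rangle,\dots,\langle A_kx,y\rangle\big)\tag{2}$$

vanishes only on linearly dependent pairs. Let $\kappa(m)$ be the least size of a spanning family.

**Theorem 2** *The least number of parameters of a stable, perfectly secret smooth cipher on $\mathbb S$ is exactly $\kappa(m)$. It is attained with a countable label of finite entropy. In any smooth cipher with $k<\kappa(m)$, stability fails at every key, for some message.*

Thus a condition on the derivative at one key determines whether an exactly secret stable cipher exists. Classical results on projective spaces estimate this invariant.

**Proposition 1** *For $m\ge2$ we have $2m-6\log_2m\le\kappa(m)\le2m-3$. Moreover:*

*(a) If $m>2^s$ for an integer $s\ge0$, then $\kappa(m)\ge2^{s+1}-1$. In particular, $\kappa(2^s+1)=2^{s+1}-1$.*

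*(b) If $f\in\{1,2,4,8\}$ divides $m$ and $m\ge2f$, then $\kappa(m)\le2m-f-2$.*

*(c) $\kappa(2)=1$, $\kappa(3)=\kappa(4)=3$, and $\kappa(m)=7$ for $5\le m\le8$.*

#### 2.2.3 Size of the Label

The cipher in Theorem 2 has the form

$$\Omega=g_J\exp\Big(\sum_{i=1}^kt_iA_i\Big),\tag{3}$$

where the label $J$ selects a public orthogonal matrix $g_J$, and $t\in(-1,1)^k$ has a smooth conditional density.

**Proposition 2** *For every $m\ge2$ there is a stable, perfectly secret cipher of the form (3) with $k=3m$ and $H(J)=O(m\log m)$.*

Describing this key to $b$ binary digits per parameter takes $3mb+O(m\log m)$ bits on average. Perfect secrecy refers to the unrounded key.

## 3 EXAMPLES

Table 1 evaluates the bounds.

Table 1: Real key parameters of smooth ciphers. A range gives proved lower and upper bounds.

| $m$ | Haar on $O(m)$ | $\varepsilon$-secret, $\varepsilon>0$ | Stable and perfectly secret |
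|---|---|---|---|
| 8 | 28 | 7 | 7 |
| 9 | 36 | 9–12 | 15 |
| 12 | 66 | 12–16 | 15–18 |
| 100 | 4950 | 102–113 | 189–194 |
| 1025 | 524800 | 1037–1069 | 2047 |

Passing from eight symbols to nine more than doubles the stable key. The experiments of Anonymous (2027) use $m=12$, where 18 parameters can replace 66.

That work also compares a key in $SO(d_g)$ with a key in $O(d_g^2)$. For $d_g=10$ the counts are 45 and 4950. Against an optimal stable sphere cipher, the comparison is 45 against at most 194. As $d_g$ grows, the advantage of the Lie group layer in this measure tends to a factor of four.

## 4 CONCLUSION

For smooth keys with a free discrete label, bounded likelihood ratios cost $m+\Theta(\sqrt m)$ parameters when $\varepsilon>0$. Stable perfect secrecy costs $2m-O(\log m)$. For perfect secrecy without stability, our bounds leave the interval between the lower bound of Theorem 1 and $\kappa(m)$.

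The lower bounds concern orthogonal ciphers with the regularity of Definition 1. The constructions are existence results, and we do not claim efficient sampling or bound the finite label in Theorem 1.

## A APPENDIX

### A.1 PROOFS

For a smooth cipher and a fixed key $u$, put

$$A_i=\Omega(u)^T\partial_i\Omega(u).\tag{4}$$

These matrices are skew-symmetric. The derivative of $v\mapsto\Omega(v)x$ at $u$ has the same rank as $(A_1x,\dots,A_kx)$. We call $m-1$ minus this rank the *corank* at $x$. Matrix norms are operator norms unless marked otherwise.

The lower bound in Theorem 1 comes from two lemmas. Secrecy forces the corank to be small, and topology forces it to be large for some message.

**Lemma 1** *In an $\varepsilon$-secret smooth cipher, the corank at every key and message is at most $k-m+1$.*

**Proof.** Let $\Psi(v)=\Omega(v)x$ have rank $\rho$ at $u$. Consider keys $v=u+a+b$, where $a$ lies in the kernel of the derivative, $b$ is orthogonal to that kernel, $|a|\le\sqrt\delta$ and $|b|\le\delta$. By Taylor's theorem, $|\Psi(v)-\Psi(u)|=O(\delta)$.

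Since $p$ is continuous and positive, these keys have probability at least a constant times $\delta^{(k-\rho)/2+\rho}$. By (1), their probability is $O(\delta^{m-1})$. Letting $\delta\to0$ gives $k+\rho\ge2(m-1)$, which is the claim. ∎

**Lemma 2** *Let $\beta:\mathbb R^m\times\mathbb R^m\to\mathbb R^n$ be bilinear, with $n\ge m$ and $1\le r\le m$. Suppose that $\dim\ker\beta(x,\cdot)<r$ for all $x\neq0$. Then, with $q=n-m+r$,*

$$rq+r\log_2(n+r-1)\ge m/2 .$$

**Proof.** Let $F$ be the manifold of ordered $r$-tuples of orthogonal complex lines in $\mathbb C^m$, with tautological bundles $L_1,\dots,L_r$. Let $\xi$ be the complexified tautological line bundle on $\mathbb{RP}^{m-1}$, and put $\ell=\lceil m/2\rceil$. We use two standard computations in complex K-theory (Adams, 1962; Atiyah, 1967).

- $K(\mathbb{RP}^{m-1})=\mathbb Z[\xi]/\big(\xi^2-1,\ 2^{\ell-1}(\xi-1)\big)$.
- By the projective bundle theorem, $K(\mathbb{RP}^{m-1}\times F)=K(\mathbb{RP}^{m-1})\otimes K(F)$. With $z_i=L_i-1$, the ring $K(F)$ is $\mathbb Z[z_1,\dots,z_r]$ modulo the complete symmetric polynomials $h_{m-i+1}(z_1,\dots,z_i)$, $1\le i\le r$.

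Complexifying $\beta(x,\cdot)$ does not change the dimension of its kernel. Its restrictions to the $r$ lines therefore define a nowhere vanishing section of the dual of $\bigoplus_i(\xi\otimes L_i)^{\oplus n}$. The associated Koszul complex is exact, so $\prod_i(1-\xi L_i)^n=0$. The substitution $\xi\mapsto-1$ is a ring homomorphism $K(\mathbb{RP}^{m-1})\to\mathbb Z/2^\ell$. Hence

$$P=\prod_{i=1}^r(2+z_i)^n\quad\text{is divisible by }2^\ell\text{ in }K(F).\tag{5}$$

Let $\Delta=\prod_{i<j}(z_i-z_j)$. For a polynomial $R$, let $\tau(R)$ be the coefficient of $z_1^{m-1}z_2^{m-2}\cdots z_r^{m-r}$ in $\Delta R$. The product of $h_{m-i+1}(z_1,\dots,z_i)$ with the Vandermonde determinant in those $i$ variables is the alternant with exponents $(m,i-2,\dots,0)$. Each of its monomials contains an $m$-th power. Thus $\tau$ vanishes on the ideal of relations and defines an additive map $K(F)\to\mathbb Z$. By (5), $2^\ell$ divides $\tau(P)$.

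Expanding $\Delta=\det(z_i^{r-j})$ gives

$$\tau(P)=2^{rq}\det\left[\binom{n}{m-r-i+j}\right]_{i,j=1}^r=2^{rq}\prod_{i=1}^r\frac{\binom{n+i-1}{q}}{\binom{q+i-1}{q}}.$$

For the second equality, the dual Jacobi–Trudi identity shows that the determinant counts plane partitions in an $(m-r)\times r\times q$ box, and the product is MacMahon's formula (Macdonald, 1995, Chapter I).

By Kummer's theorem, the exponent of $2$ in a nonzero binomial coefficient $\binom Nq$ is at most $\log_2N$. So $\tau(P)\neq0$, and its exponent of $2$ is at most $rq+r\log_2(n+r-1)$. This exponent is at least $\ell\ge m/2$. ∎

**Proof of Theorem 1, lower bounds.** Put $e=k-m+1$, which is nonnegative by Lemma 1. Fix a key, and define $B$ by (2) and (4). Let

$$\beta(x,y)=\big(\langle x,y\rangle,B(x,y)\big)\in\mathbb R^{m+e}.\tag{6}$$

The dimension of $\ker\beta(x,\cdot)$ is the corank at $x$, so it is at most $e$.

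If $e>m/2$, the claimed bound is immediate. Otherwise, apply Lemma 2 with $n=m+e$, $r=e+1$ and $q=2e+1$. Since $n+r-1\le2m$,

$$\frac m2\le(e+1)(2e+2+\log_2m)\le2\big(e+1+\tfrac14\log_2m\big)^2 .$$

Taking square roots gives the bound on $k$.

If $e=0$, the vector fields $A_1x,\dots,A_{m-1}x$ parallelise $\mathbb S$. This forces $m\in\{2,4,8\}$ (Bott & Milnor, 1958; Kervaire, 1958). In those dimensions, multiplication by a uniform unit complex number, quaternion or octonion is perfectly secret. ∎

**Proof of Theorem 1, upper bound.** Let $k=m-1+e$. We take

$$\Omega_0(u)=\exp\big(A(u)+Q(u)\big),$$

where $A$ is a linear map and $Q$ a homogeneous quadratic map from $\mathbb R^k$ to the skew-symmetric matrices. For $x\in\mathbb S$, let $N_x$ be the kernel of $u\mapsto A(u)x$, and let $Y_x$ be the orthogonal complement of its image in $x^\perp$. If $\dim Y_x=r$, then $\dim N_x=e+r$.

*Step 1: choice of $A$ and $Q$.* We claim that almost every pair $(A,Q)$ has the following property.

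(∗) For all $x\in\mathbb S$ and all unit $y\in Y_x$, the quadratic form $w\mapsto\langle Q(w)x,y\rangle$ on $N_x$ has rank greater than $2\dim Y_x$.

Fix $r\ge1$ and consider the semialgebraic set of tuples $(A,Q,x,y)$ that violate (∗) with $\dim Y_x=r$. We count its dimension.

- The point $x$ has $m-1$ degrees of freedom.
- Given $x$, the map $u\mapsto A(u)x$ ranges over all linear maps $\mathbb R^k\to x^\perp$. Corank $r$ is therefore a condition of codimension $r(e+r)$ on $A$.
- The vector $y$ then has $r-1$ degrees of freedom.
- As $Q$ varies, the form in (∗) ranges over all quadratic forms on $N_x$. Rank at most $2r$ has codimension $c_r=(e-r)(e-r+1)/2$ if $r\le e$, and $c_r=0$ otherwise.

For $r\le e$,

$$r(e+r)-r+c_r=\tfrac12e(e+1)+\tfrac32r(r-1).$$

For $r>e$, the left side is at least $2e(e+1)$. In both cases it is at least $e(e+1)/2\ge m-1$. The violating set therefore has smaller dimension than the space of pairs $(A,Q)$, and its projection to that space is null. Fix a pair satisfying (∗).

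*Step 2: the ciphertext density is continuous.* Fix $x_0\in\mathbb S$, and let $r=\dim Y_{x_0}$. Near $x_0$, use orthogonal projection onto $x_0^\perp$ as a chart of $\mathbb S$. Split $x_0^\perp$ into $Y_{x_0}$ and its complement. By the inverse function theorem, there are key coordinates $(a,w)\in\mathbb R^{m-1-r}\times\mathbb R^{e+r}$ near $0$, depending smoothly on $x$ near $x_0$, in which $u\mapsto\Omega_0(u)x$ becomes

$$(a,w)\mapsto\big(a,G(x,a,w)\big),\qquad G\in Y_{x_0}.$$

At the base point the derivative of $G$ in $(a,w)$ vanishes, and the $w$-directions span $N_{x_0}$. On $N_{x_0}$ we have $A(w)^2x_0=0$. Hence the Hessian of $\langle G,y\rangle$ in $w$ is twice the form in (∗). It has rank at least $2r+1$ for every unit $y\in Y_{x_0}$.

We use the stationary phase estimate with parameters (Hörmander, 1983, Section 7.7). Suppose that a smooth real phase has a nonsingular Hessian in $s$ of its variables at a point. Then, for smooth amplitudes supported sufficiently near that point, the oscillatory integral at frequency $R$ is $O(R^{-s/2})$, uniformly in nearby parameters. Cover the unit sphere of $Y_{x_0}$ by finitely many parameter neighbourhoods. For every smooth amplitude $\chi$ of sufficiently small support in $(a,w)$, we obtain

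$$\left|\int\exp\big(i\langle\lambda,G(x,a,w)\rangle\big)\chi(x,a,w)\,dw\right|\le C(1+|\lambda|)^{-r-1/2},\qquad\lambda\in Y_{x_0},$$

uniformly for $x$ near $x_0$ and in $a$.

The right side is integrable on $\mathbb R^r$. Take $\chi$ to be the key density in the coordinates $(a,w)$. Fourier inversion and dominated convergence show that the ciphertext has a density that is jointly continuous in the message and the ciphertext. For $r=0$ this follows directly from the coordinate form.

By compactness of $\mathbb S$, one smooth key density, positive on a sufficiently small ball and zero outside it, works for all $x_0$. Let $h(x,c)$ be the resulting continuous density with respect to $\sigma$.

*Step 3: the finite label.* The functions $g\mapsto h(x,g^{-1}c)$ on $O(m)$, indexed by $(x,c)$, are uniformly equicontinuous and have Haar mean $1$. Partition $O(m)$ into finitely many sets of small diameter, with Haar measures $w_j$ and representatives $g_j$. For a fine enough partition,

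$$\exp(-\varepsilon/2)\le\sum_jw_jh(x,g_j^{-1}c)\le\exp(\varepsilon/2)\quad\text{for all }x,c .$$

Choosing $J$ with probabilities $w_j$ and encrypting by $g_J\Omega_0(u)$ is thus $\varepsilon$-secret. Taking $e=\lceil\sqrt{2m}\rceil$ gives the last assertion. ∎

We now prepare the exact construction. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, of dimension $d_l\le(l+1)^{m-1}$. The representations $\rho_l$ of $O(m)$ on these spaces are orthogonal, absolutely irreducible and pairwise inequivalent. For a finite signed measure $\mu$ on $O(m)$, put

$$\hat\mu(l)=\int\rho_l(g)\,d\mu(g).$$

Write $\mu\equiv\mu'$ if these matrices agree for all $l\ge0$. We identify a function with the measure having that density relative to Haar measure. If a probability measure satisfies $\mu\equiv1$, then $gx\sim\sigma$ for $g\sim\mu$ and every $x$, because spherical harmonics span a dense subspace of $C(\mathbb S)$.

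Fix a spanning family, scaled so that $\|A_i\|\le1$, and write $A(t)=\sum_it_iA_i$. By compactness there is $\gamma\in(0,1]$ with $|B(x,y)|\ge\gamma$ for all orthonormal pairs. Below, $\Lambda$ denotes $(2mk/\gamma)^C$, where the absolute constant $C$ may change between occurrences.

**Lemma 3** *There is $a_0$ with $1/\Lambda\le a_0\le1/(4k)$ such that $t\mapsto\exp(A(t))x$ is a submersion on $(-a_0,a_0)^k$ for every $x\in\mathbb S$. For each $0<a\le a_0$ there is a smooth density $\pi_a$, positive exactly on $(-a,a)^k$, such that the law $\nu_a$ of $\exp(A(t))$, $t\sim\pi_a$, satisfies*

$$\sum_{l\ge1}l\,d_l^2\,\|\hat\nu_a(l)\|\le(\Lambda/a)^{4m}.$$

**Proof.** Fix $x$. Put $\Psi(t)=\exp(A(t))x$, let $D$ be its $m\times k$ Jacobian, and let $M=DD^T+\Psi\Psi^T$. All three extend holomorphically to complex $t$.

The least eigenvalue of $M(0)$ is at least $\gamma^2$. For $\max_i|t_i|\le2a_0\le1/(2k)$ we have $\|M(t)-M(0)\|=O(k^2a_0)$. Taking $a_0$ to be a small absolute multiple of $\gamma^2/k^2$ gives $\|M^{-1}\|\le2/\gamma^2$ on this polydisc. In particular, $D$ has rank $m-1$ at its real points.

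For each standard skew-symmetric matrix $E=e_ie_j^T-e_je_i^T$, $i<j$, define a vector field on the key space by

$$V_E=D^TM^{-1}E\Psi .$$

Its coefficients are holomorphic and bounded by $\Lambda$ on the polydisc. For real $t$ we have $M\Psi=\Psi$ and $E\Psi\perp\Psi$, so $DV_E=E\Psi$. The squares of the rotation fields $y\mapsto Ey$ sum to the spherical Laplacian. Hence $\mathcal L=\sum_EV_E^2$ satisfies

$$\mathcal L(\phi\circ\Psi)=-l(l+m-2)\,\phi\circ\Psi\qquad(\phi\in\mathcal H_l).$$

Let the coordinates of $t\sim\pi_a$ be independent. Take each to be $a$ times the average of $4m$ independent variables with a fixed smooth density that is positive exactly on $(-1,1)$. Placing at most one derivative on each convolution factor gives $\|\partial^\alpha\pi_a\|_1\le(Cm/a)^{|\alpha|}$ for $|\alpha|\le4m$.

Expand $(\mathcal L^*)^{2m}\pi_a$ by the Leibniz rule. There are at most $(mk)^{4m}(4m+1)!$ terms. Each is a product of $4m$ differentiated coefficients and one derivative of $\pi_a$, with total derivative order $4m$. On the support of $\pi_a$, Cauchy's estimate bounds a derivative of order $j\le4m$ of a coefficient by $\Lambda(4m/a)^j$. Thus $\|(\mathcal L^*)^{2m}\pi_a\|_1\le(\Lambda/a)^{4m}$.

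Integration by parts now gives, uniformly in $x$,

$$\left|\int\phi(gx)\,d\nu_a(g)\right|\le\Big(\frac{\Lambda}{al}\Big)^{4m}\|\phi\|_\infty\qquad(\phi\in\mathcal H_l,\ l\ge1).$$

Since $\|\phi\|_\infty\le\sqrt{d_l}\,\|\phi\|_2$, we get $\|\hat\nu_a(l)\|\le\sqrt{d_l}\,(\Lambda/(al))^{4m}$. Summing with $d_l\le(2l)^{m-1}$ proves the lemma. ∎

**Proof of Theorem 2.** Stability at a key says that the matrices (4) form a spanning family. This proves the lower bound and the last assertion.

For the upper bound, fix any spanning family. We will write Haar measure, modulo $\equiv$, as a mixture of translates of the measures $\nu_a$. Each step accounts for half of the remaining mass. The error of the step is replaced by an equivalent small continuous function, so the remainder stays positive.

Lipschitz constants on $O(m)$ refer to the operator norm. Put $a_j=8^{-j}a_0$, and let $\nu^{(j)}=\nu_{a_j}$. Starting from $f_0=1$, we construct probability densities $f_j$ and finitely supported probability measures $\alpha_j$ such that

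$$\|f_j-1\|_\infty\le1-2^{-j},\qquad\operatorname{Lip}f_j\le4^j,\qquad f_j\equiv\tfrac12\,\alpha_j*\nu^{(j)}+\tfrac12f_{j+1}.\tag{7}$$

Given $f_j$, let $\alpha_j$ be the empirical measure of $N_j$ independent samples from $f_j$, and define

$$\psi_j(g)=\sum_{l\ge1}d_l\operatorname{tr}\Big(\rho_l(g)^T\big(\hat f_j(l)-\hat\alpha_j(l)\big)\hat\nu^{(j)}(l)\Big).$$

In the Hilbert–Schmidt norm, $\mathbb E\|\hat f_j(l)-\hat\alpha_j(l)\|_{\rm HS}\le\sqrt{d_l/N_j}$. Also $\|\rho_l(g)-\rho_l(g')\|\le l\|g-g'\|$, because $\rho_l$ is contained in the $l$-th tensor power of the standard representation. By Lemma 3, the series converges uniformly and

$$\mathbb E\big[\|\psi_j\|_\infty+\operatorname{Lip}\psi_j\big]\le\frac2{\sqrt{N_j}}\sum_{l\ge1}l\,d_l^2\|\hat\nu^{(j)}(l)\|\le\frac{2(\Lambda/a_j)^{4m}}{\sqrt{N_j}} .$$

Take $N_j=\lceil4^{j+3}(\Lambda/a_j)^{8m}\rceil$ and fix samples for which $\|\psi_j\|_\infty+\operatorname{Lip}\psi_j\le2^{-j-2}$. By Schur orthogonality, $\psi_j$ has mean zero and $\psi_j\equiv(f_j-\alpha_j)*\nu^{(j)}$. Set

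$$f_{j+1}=2f_j-f_j*\nu^{(j)}+\psi_j .$$

This function has mean one and satisfies the last relation in (7). The measure $\nu^{(j)}$ is supported within distance $ka_j$ of the identity, so

$$\|f_j-f_j*\nu^{(j)}\|_\infty\le4^jka_j\le2^{-j-2}.$$

Therefore $\|f_{j+1}-f_j\|_\infty\le2^{-j-1}$ and $\operatorname{Lip}f_{j+1}\le3\cdot4^j+1\le4^{j+1}$. In particular, $f_{j+1}$ is positive, and the induction continues.

Iterating (7) leaves a positive remainder of mass $2^{-j}$ after $j$ steps. In the limit,

$$\mu=\sum_{j\ge0}2^{-j-1}\,\alpha_j*\nu^{(j)}\equiv1 .$$

To sample $\mu$, choose $j$ with probability $2^{-j-1}$, choose one of the $N_j$ sample points uniformly, and draw $t\sim\pi_{a_j}$. The first two choices form the label $J$, and the matrix is (3). Placing the cubes for different labels disjointly in $\mathbb R^k$ gives a cipher as in Definition 1. It is perfectly secret because $\mu\equiv1$, and it is stable by Lemma 3. Finally,

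$$H(J)=\sum_{j\ge0}2^{-j-1}\big((j+1)\log2+\log N_j\big)=O\big(m\log(2mk/\gamma)\big).\tag{8}$$

Taking a spanning family of size $\kappa(m)$ completes the proof. ∎

**Proof of Proposition 1.** The upper bounds adapt the classical use of polynomial multiplication to construct nonsingular bilinear maps (Hopf, 1941; Milgram, 1967).

Let $\mathbb F$ be the reals, complex numbers, quaternions or octonions, of real dimension $f$. Write $m=fr$ with $r\ge2$. Identify $\mathbb R^m$ with the $\mathbb F$-valued polynomials of degree less than $r$ in a real variable, and put

$$B(P,R)=\big(\operatorname{Im}(P\bar R),\ \langle P,R'\rangle-\langle P',R\rangle\big),$$

where the inner products are taken pointwise. This map is alternating. Its first component has $(f-1)(2r-1)$ real coefficients. Its second has degree at most $2r-4$, because the leading terms cancel. The total number of coefficients is $2m-f-2$.

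Suppose that $B(P,R)=0$ and $P\ne0$. On an interval where $P$ does not vanish, the first component gives $R=\lambda P$ for a real function $\lambda$. The second gives $\lambda'|P|^2=0$. So $\lambda$ is constant, and $P,R$ are dependent. This proves (b), and $f=1$ gives $\kappa(m)\le2m-3$.

For (a), a spanning family makes (6) a bilinear map into $\mathbb R^{k+1}$ that is nonzero whenever both arguments are. Hopf's theorem (Hopf, 1941) then gives $(a+b)^{k+1}=0$ in $\mathbb F_2[a,b]/(a^m,b^m)$. If $m>2^s$, the power $(a+b)^{2^{s+1}-1}$ contains the nonzero monomial $a^{2^s}b^{2^s-1}$. Hence $k+1\ge2^{s+1}$.

For (c), the map $\operatorname{Im}(x\bar y)$ gives $\kappa(m)\le m-1$ for $m=2,4,8$. Restricting $B$ to a subspace shows that $\kappa$ is nondecreasing, and (a) supplies the matching lower bounds.

It remains to prove the general lower bound, which is trivial for $m\le8$. Let $m\ge9$. Then $\mathbb S$ is not parallelisable, so $k\ge m$. The fields $x\mapsto A_ix$ descend to $\mathbb{RP}^{m-1}$ and span its tangent bundle, which is thus a summand of a trivial bundle of rank $k$. By Hirsch (1959), $\mathbb{RP}^{m-1}$ immerses in $\mathbb R^k$.

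Davis (1984) proves that $\mathbb{RP}^{2(j+\omega(j)-1)}$ does not immerse in $\mathbb R^{4j-2\omega(j)}$, where $\omega(j)$ is the number of ones in the binary expansion of $j\ge1$. Put $L=\lfloor\log_2m\rfloor$ and $j=\lceil m/2\rceil-L$. Then $\omega(j)\le L$ and $2(j+\omega(j)-1)\le m-1$. Consequently,

$$k>4j-2L\ge2m-6\log_2m .$$

Taking $j=48$ instead gives the bound $\kappa(100)\ge189$ in Table 1. ∎

**Proof of Proposition 2.** By (8), it suffices to find a spanning family of size $3m$ with $\gamma\ge m^{-O(1)}$.

Take $3m$ independent skew-symmetric matrices with independent standard Gaussian entries above the diagonal. With probability at least $1/2$, we have $\sum_i\|A_i\|^2\le6m^3$. On this event, $B$ is $4m^{3/2}$-Lipschitz on the set of orthonormal pairs in $\mathbb R^{2m}$.

For each fixed orthonormal pair, $B(x,y)$ is a standard Gaussian vector in $\mathbb R^{3m}$, so $\Pr[|B(x,y)|\le\eta]\le\eta^{3m}$. Take $\eta=1/(2048m^3)$ and $\delta=\eta/(8m^{3/2})$. The orthonormal pairs have a $\delta$-net of size at most $(4/\delta)^{2m}$. The probability that $|B|\le\eta$ somewhere on this net is at most

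$$(4/\delta)^{2m}\eta^{3m}=(1024m^3\eta)^m=2^{-m}<\tfrac12 .$$

Some choice of matrices therefore satisfies the norm bound and has $|B|\ge\eta/2$ on all orthonormal pairs. Dividing the matrices by $\sqrt6\,m^{3/2}$ gives $\|A_i\|\le1$ and $\gamma\ge c\,m^{-9/2}$ for an absolute $c>0$. ∎
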